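\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Conv}{Conv}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ztimes}{\Z_\ell\rtimes\Z_\ell^{\times}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Orbitopes of Legendre pairs have dimension $\ell-1$ for almost all
lengths $\ell$ with a fixed number of prime factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\uu,\vv)$ be a Legendre pair of odd length $\ell$. Kilpatrick and
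Bulutoglu conjectured that the convex hull of the orbit of $\uu$ under
$\Z_\ell$ or $\Ztimes$ has dimension $\ell-1$. The cases treated so far have at
most two distinct prime factors. We give an arithmetic condition on $\ell$ that
implies the conjecture. For every fixed $k$, this condition holds for almost all
odd integers with exactly $k$ distinct prime factors. It also holds for at least
$x/(\log x)^{2/3+o(1)}$ odd integers up to $x$. Using multipliers and an
integrality obstruction, we further show that the dimension is $(1-o(1))\ell$ for
almost all odd $\ell$ with no prime factor above $\ell^{2/3}$. These lengths make
up more than $59\%$ of the odd integers. The conjecture for all $\ell$ remains
open. We also point out a gap in the earlier treatment of $\ell=pq^2$, which we
close only in part.
\end{abstract}

\section{Introduction}

Legendre pairs are a standard source of Hadamard matrices. Let $\ell\geq3$ be odd,
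and index vectors by $\Z_\ell$, the integers mod $\ell$. Vectors
$\uu,\vv\in\{-1,1\}^\ell$ with $\1^\top\uu=\1^\top\vv$ form a \emph{Legendre pair}
(LP) if
\begin{equation*}
\sum_{i\in\Z_\ell}\big(\uu(i)\uu(i-j)+\vv(i)\vv(i-j)\big)=-2
\quad\text{for all } j\in\Z_\ell-\{0\}.
\end{equation*}
An LP yields a Hadamard matrix of order $2\ell+2$, and LPs are conjectured to
exist for all odd $\ell$; see~\cite{Arasu,FGS}. The common sum $\1^\top\uu$ is
$\pm1$. After negating both vectors if necessary, we take it to be $-1$.

The group $\Z_\ell$ permutes the coordinates by shifts, and $\Ztimes$ permutes
them by the affine maps $i\mapsto bi+a$. If $G$ is either group, the convex hull
$\Conv(G\,\uu)$ of the orbit of $\uu$ is called an \emph{orbitope}. It lies in a
hyperplane, so its dimension is at most $\ell-1$. Define
\[
\Delta(\ell)=\max\big\{\ell-1-\dim(\Conv(G\,\uu))\big\},
\]
where the maximum is over both groups $G$ and all LPs $(\uu,\vv)$ of length
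$\ell$. We put $\Delta(\ell)=0$ if there is no such LP. Since $(\vv,\uu)$ is also
an LP, a bound on $\Delta(\ell)$ applies to both vectors of a pair.

Kilpatrick and Bulutoglu~\cite{KB} conjectured that $\Delta(\ell)=0$ for every odd
$\ell$. Their main theorem~\cite[Theorem~1.4]{KB}, which builds on
Ingleton~\cite{Ingleton} and Lam and Leung~\cite{LamLeung}, states this for
$\ell=p^a$, $pq$ and $pq^2$, where $p,q$ are distinct odd primes. There are
$O(x\log\log x/\log x)$ such lengths up to $x$. For $\ell=p^a$ and $\ell=pq$ the
conclusion holds for every $\pm1$ vector with sum $-1$, as Chen~\cite{Chen} had
shown. Chen also showed that this stronger statement fails for every other odd
length. Any further progress must therefore use the second vector of the pair.

Throughout the paper,
\[
n=\frac{\ell+1}{2},
\]
and $\ell_0$ is the product of the distinct primes $p$ with $p\mid\ell$ and
$p^2\leq n$. Note that $(n,\ell)=1$. Our main results are as follows. None of them
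depends on an unproved hypothesis or on any symmetry of the pair.

\begin{theorem}\label{thm:criterion}
Let $\ell$ be odd, and suppose that one of the following holds.
\begin{itemize}
\item[(i)] The number $\ell_0$ is $1$ or a prime.
\item[(ii)] Some prime $r$ has odd exponent in $n$ and satisfies
$r^j\equiv-1\pmod{\ell_0}$ for some $j\geq1$.
\end{itemize}
Then for every LP $(\uu,\vv)$ of length $\ell$, and for $G=\Z_\ell$ or $G=\Ztimes$,
\[
\dim(\Conv(G\,\uu))=\dim(\Conv(G\,\vv))=\ell-1.
\]
\end{theorem}

\begin{corollary}\label{cor:families}
Let $p,q$ be distinct odd primes and $a\geq1$. Then $\Delta(\ell)=0$ if
$\ell=p^a$, if $\ell=p^aq$ with $2q>p^a$, or if $\ell$ and all of its prime
factors are congruent to $3$ mod $8$.
\end{corollary}
\begin{proof}
The first two families satisfy (i), since $2q>p^a$ gives $q^2>n$. In the third,
$n\equiv2\pmod4$. For each prime $p\mid\ell$, the number $(p-1)/2$ is odd and
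$2^{(p-1)/2}\equiv-1\pmod p$. So (ii) holds with $r=2$ and
$j=\prod_{p\mid\ell}(p-1)/2$.
\end{proof}

The second family includes all lengths $pq$. The third has lengths with any number
of prime factors. The next theorem measures how often
Theorem~\ref{thm:criterion} applies.

\begin{theorem}\label{thm:almostall}
The hypothesis of Theorem~\ref{thm:criterion} holds, and hence $\Delta(\ell)=0$,
\begin{itemize}
\item[(i)] for a proportion $1-o(1)$ of the odd $\ell\leq x$ with exactly $k$
distinct prime factors, where $k\geq1$ is fixed and $x\to\infty$;
\item[(ii)] for $\ell=mP$, where $m$ is any fixed odd positive integer and $P$
runs over a set of primes of relative density $1$;
\item[(iii)] for at least $x/(\log x)^{2/3+o(1)}$ odd integers $\ell\leq x$.
\end{itemize}
\end{theorem}

For arbitrary $\ell=\prod_ip_i^{a_i}$, it is shown in~\cite{KB} that the dimension
is at least $\sum_i(p_i^{a_i}-1)$. Parseval's identity gives the lower bound
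$(\ell-1)/2$; see Section~\ref{sec:background}. Our last theorem proves the
conjecture asymptotically on a set of lengths of positive density.

\begin{theorem}\label{thm:density}
Let $\mathcal S$ be the set of odd $\ell$ with no prime factor larger than
$\ell^{2/3}$.
\begin{itemize}
\item[(i)] For every $\delta>0$ there is $c>0$ such that, for all large $x$,
\[
\Delta(\ell)\leq\ell^{1-c}
\]
for all but at most $\delta x$ of the $\ell\in\mathcal S$ with $\ell\leq x$.
\item[(ii)] All but $o(x)$ of the $\ell\in\mathcal S$ with $\ell\leq x$ that have
a prime factor larger than $\sqrt\ell$ satisfy $\Delta(\ell)<\sqrt\ell$.
\end{itemize}
\end{theorem}

By (i), almost all $\ell\in\mathcal S$ satisfy
$\Delta(\ell)\leq\ell^{1-1/\log\log\ell}=o(\ell)$. By Mertens' theorem,
$\mathcal S$ has density $1-\log(3/2)=0.594\ldots$ among the odd integers, and the
set in (ii) has density $\log(4/3)=0.287\ldots$ among them.

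The case $\ell=pq^2$ needs a comment. Its proof in the arXiv version of~\cite{KB}
rests on Corollary~3.22 there, by which a $\pm1$ vector of length $pq^2$ with sum
$-1$ has an orbitope of dimension $\ell-1$ or $\ell-1-\phi(\ell)$. This fails for
$\ell=45$; see Section~\ref{sec:discussion}. We do not use that case, and we do not
recover all of it. Corollary~\ref{cor:families} proves it when $2p>q^2$, which
leaves out $O(x^{3/4})$ of the lengths $pq^2\leq x$.

Condition (ii) of Theorem~\ref{thm:criterion} is the self-conjugacy condition of
Turyn~\cite{Turyn}. Here it is needed only modulo $\ell_0$, which leaves a large
prime factor of $\ell$ free. The proof of Theorem~\ref{thm:density} borrows from
the multiplier theorems for difference sets of McFarland and of Leung, Ma and
Schmidt (see~\cite{LMS}), and from Schmidt's field descent~\cite{Schmidt}. In
computational work on LPs such as~\cite{KK,Ramos}, a multiplier group is
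prescribed in advance. In our argument a vanishing Fourier coefficient of $\uu$
forces one coefficient of $\vv$ to have many multipliers. The main new step,
Theorem~\ref{thm:obstruction}, derives a contradiction from this.

Section~\ref{sec:background} collects the tools from Fourier analysis, cyclotomic
fields and prime number theory. Section~\ref{sec:main} contains the proofs of the
three theorems. Section~\ref{sec:discussion} describes what remains open.

\section{Background theory}\label{sec:background}

For an LP $(\uu,\vv)$, let $A=\{i:\uu(i)=-1\}$ and $B=\{i:\vv(i)=-1\}$, so that
$|A|=|B|=n$. For a character $\chi$ of $\Z_\ell$, write
$\chi(A)=\sum_{i\in A}\chi(i)$. If $\chi$ is nontrivial, then
$\sum_i\uu(i)\chi(i)=-2\chi(A)$. The power spectral density condition then takes
the following form.

\begin{theorem}[Fletcher, Gysin and Seberry~\cite{FGS}]\label{thm:PSD}
For every LP and every nontrivial character $\chi$ of $\Z_\ell$,
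\[
|\chi(A)|^2+|\chi(B)|^2=n.
\]
\end{theorem}

The $\phi(d)$ characters of a given order $d\mid\ell$ are Galois conjugate, so
$\chi(A)$ vanishes for all of them or for none. Let $Z(\uu)$ be the set of
divisors $d>1$ of $\ell$ for which it vanishes. The next lemma is contained
in~\cite{KB}. It holds for every $\pm1$ vector with sum $-1$.

\begin{lemma}\label{lem:dim}
For $G=\Z_\ell$ and for $G=\Ztimes$,
\[
\dim(\Conv(G\,\uu))=\ell-1-\sum_{d\in Z(\uu)}\phi(d).
\]
\end{lemma}
\begin{proof}
The barycenter of the orbit is $-\1/\ell$. Hence the dimension equals that of the
complex span of $G\,\yy$, where $\yy=\uu+\1/\ell$. For $G=\Z_\ell$, the characters
that are not orthogonal to $\yy$ form a basis of this span. These are the
nontrivial characters whose order is not in $Z(\uu)$. The group $\Z_\ell^\times$
preserves the order of a character, so the larger group gives the same span.
\end{proof}

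By Parseval's identity, $\sum_{\chi\neq1}|\chi(A)|^2=n(\ell-1)/2$. Each term is at
most $n$, so $\Delta(\ell)\leq(\ell-1)/2$ for every $\ell$.

Let $\zeta_m=e^{2\pi i/m}$. For $a\in\Z_m^\times$, let $\sigma_a$ be the
automorphism of $\Q(\zeta_m)$ with $\sigma_a(\zeta_m)=\zeta_m^a$. Complex
conjugation is $\sigma_{-1}$, so it commutes with every $\sigma_a$. We use the
following standard facts~\cite{Washington}.
\begin{itemize}
\item[(F1)] A prime $r\nmid m$ is unramified in $\Q(\zeta_m)$, and $\sigma_r$ fixes
every prime ideal above $r$.
\item[(F2)] If $(M,L)=1$, then $\Z[\zeta_{ML}]\cong\Z[\zeta_M][X]/(\Phi_L(X))$ via
$X\mapsto\zeta_L$, where $\Phi_L$ is the cyclotomic polynomial. If $L$ is also
squarefree, then $\{\zeta_L^y:y\in\Z_L^\times\}$ is a basis of $\Z[\zeta_{ML}]$
over $\Z[\zeta_M]$.
\item[(F3)] The order of a root of unity in $\Q(\zeta_m)$ divides $2m$.
\end{itemize}
For $\gamma\in\Q(\zeta_m)$, let $\MM(\gamma)$ be the mean of $|\sigma_a(\gamma)|^2$
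over $a\in\Z_m^\times$. This does not depend on the choice of $m$. The
arithmetic-geometric mean inequality gives one more fact.
\begin{itemize}
\item[(F4)] If $\gamma\in\Z[\zeta_m]$ is nonzero, then the mean absolute value of
its conjugates is at least $1$, and $\MM(\gamma)\geq1$.
\end{itemize}

The following lemma is a variant of Do Duc and Schmidt~\cite[Theorem~7.2]{DS}. Its
proof follows theirs and uses the unique difference argument of
Straus~\cite{Straus}.

\begin{lemma}\label{lem:small}
Let $p$ be a prime dividing $\ell$ exactly once. Let $\gamma\in\Z[\zeta_\ell]$
satisfy $|\gamma|^2=N$, where $N$ is a positive integer and $16^N<p$. Then
$\gamma\in\zeta_p^j\,\Z[\zeta_{\ell/p}]$ for some $j$.
\end{lemma}
\begin{proof}
Write $\gamma=\sum_{i\in\Z_p}c_i\zeta_p^i$ with $c_i\in\Z[\zeta_{\ell/p}]$. An
identity of Cassels~\cite{Cassels} (see~\cite[Result~7.1]{DS}) states that
\[
(p-1)\MM(\gamma)=\sum_{i<j}\MM(c_i-c_j).
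\]
By (F4), at most $2N(p-1)$ ordered pairs $(i,j)$ have $c_i\neq c_j$. So some $c_i$
differs from fewer than $2N$ of the coefficients. Subtracting it from all of them
does not change $\gamma$. We may thus assume that $X=\{i:c_i\neq0\}$ has fewer than
$2N$ elements, so that $|X|^2<4^{|X|}<p$.

Put $C_k=\sum_{i-j=k}c_i\overline{c_j}$. Since $\sum_kC_k\zeta_p^k=N$, (F2) gives
$C_1=\dots=C_{p-1}$. Some nonzero $k$ is not a difference of elements of $X$, so
all these numbers are $0$.

Suppose that $|X|\geq2$. As $4^{|X|}<p$, the pigeonhole principle gives
$a\in\Z_p^\times$ such that every element of $aX$ has a representative in
$(-p/4,p/4)$. The largest representative minus the smallest occurs only once as a
difference mod $p$. Hence some $C_k$ with $k\neq0$ has exactly one nonzero term,
which is impossible. Therefore $|X|=1$.
\end{proof}

We use Mertens' estimates, the prime number theorem for progressions and the
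Brun--Titchmarsh inequality in their standard forms~\cite{MV}. We also use Landau's
theorem~\cite{MV}: for fixed $k$, the number of integers up to $x$ with exactly $k$
distinct prime factors is
\begin{equation}\label{eqn:Landau}
(1+o(1))\frac{x(\log\log x)^{k-1}}{(k-1)!\,\log x}.
\end{equation}

Let $\RR$ be a finite set of odd primes. For an odd prime $p\notin\RR$, write
$p-1=2^{j(p)}h_p$ with $h_p$ odd, and put
\[
S(p)=\{r\in\RR:r^{h_p}\equiv-1\pmod p\}.
\]
Densities of the following kind go back to Hasse~\cite{Hasse}.

\begin{lemma}\label{lem:Chebotarev}
Let $j\geq1$ and $S\subseteq\RR$. As $y\to\infty$,
\[
\sum_{\substack{p\leq y\\ j(p)=j,\ S(p)=S}}\frac1p\sim
2^{-j}\,(2^{-j})^{|S|}\,(1-2^{-j})^{|\RR|-|S|}\,\log\log y.
\]
\end{lemma}
\begin{proof}
Let $K$ be generated by $\zeta_{2^{j+1}}$ and the numbers $r^{1/2^j}$, $r\in\RR$.
Each $r$ is unramified in the field generated by $\zeta_{2^{j+1}}$ and the other
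radicals, so $X^{2^j}-r$ is an Eisenstein polynomial there. Hence $K$ is a Galois
extension of $\Q$ of degree $2^j\cdot2^{j|\RR|}$.

Consider the automorphisms $\sigma$ of $K$ that send $\zeta_{2^{j+1}}$ to its
negative. There are $2^{j|\RR|}$ of them. Each is determined by the tuple
$(\sigma(r^{1/2^j})/r^{1/2^j})_{r\in\RR}$ of $2^j$th roots of unity, so every such
tuple occurs once. A Frobenius element at a prime ideal above $p$ is of this kind
exactly when $j(p)=j$. Its tuple is then congruent to $(r^{h_p})_{r\in\RR}$ modulo
that ideal, so its entries equal to $-1$ are those indexed by $S(p)$. The result
follows from Chebotarev's density theorem and partial summation.
\end{proof}

\begin{lemma}\label{lem:Weil}
Let $p$ be an odd prime, $H$ a subgroup of index $t$ in $\Z_p^\times$, and $I,I'$
intervals of integers in $[1,p-1]$. The number of $(a,b)\in I\times I'$ with
$a\in H$ and $ab\equiv1\pmod p$ is at most
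\[
\frac{|I|\,|I'|}{tp}+O(\sqrt p\,\log^2p),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Weil~\cite{Weil} proved that
$|\sum_{a\in\Z_p^\times}\lambda(a)\zeta_p^{\,ia+ja^{-1}}|\leq2\sqrt p$ for every
character $\lambda$ of $\Z_p^\times$ and every $(i,j)\neq(0,0)$ in $\Z_p^2$.
Averaging over the $\lambda$ that are trivial on $H$ gives the same bound for
$\sum_{a\in H}\zeta_p^{\,ia+ja^{-1}}$. Now expand the indicator functions of $I$
and $I'$ in additive characters. The term $i=j=0$ contributes $|I||I'||H|/p^2$. The
coefficients of each expansion have absolute values summing to $O(\log p)$, which
bounds the other terms.
\end{proof}

The last tool says that most integers have a wide gap among their large prime
factors. Such gaps were studied by Erd\H{o}s; we derive the form we need from the
Kubilius model. Let $\nu_p$ be independent random variables with
$\Pr(\nu_p=a)=(1-1/p)p^{-a}$ for $a\geq0$. Kubilius' theorem (see~\cite{Tenenbaum})
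compares $(\nu_p)_{p\leq y}$ with the exponents of the primes $p\leq y$ in a uniform
random integer in $[1,x]$. For $2\leq y\leq x$, their total variation distance is
$O(e^{-c_0\log x/\log y})$, where $c_0>0$ is absolute.

\begin{lemma}\label{lem:gap}
For every $\delta>0$ there is $\eps>0$ with the following property. For large $x$,
all but at most $\delta x$ integers $\ell\leq x$ admit a number $z\geq x^\eps$ and a
factorization $\ell=ML$ such that $M\leq z^{1/4}$, $L>1$, and every prime factor of
$L$ exceeds $z$.
\end{lemma}
\begin{proof}
Let $K$ be a large integer and $z_i=x^{K^{-i}}$. At a cost of $O(e^{-c_0K})$ in
probability, we use the independent model for the primes up to $z_1$. By Mertens'
theorem, each interval $(z_{i+1},z_i]$ with $1\leq i\leq K^2$ contains no prime
factor with probability $1/K+o(1)$. These events are independent, so the probability
that none of them occurs is at most $e^{-K}+o(1)$.

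Condition on the least $i$ for which one occurs. Let $z=z_i$, and let $M$ be the
part of $\ell$ composed of primes up to $z_{i+1}$. The conditioning does not involve
these primes, so the expectation of $\log M$ is
\[
\sum_{p\leq z_{i+1}}\frac{\log p}{p-1}\leq\frac2K\log z.
\]
By Markov's inequality, $M>z^{1/4}$ has probability at most $8/K$. If
$M\leq z^{1/4}$ and $\ell>x^{1/4}$, then $L>1$. It remains to take $K$ large and
$\eps=K^{-K^2}$.
\end{proof}

\section{Main results}\label{sec:main}

We begin by showing that a large prime can be removed from the order of a vanishing
Fourier coefficient.

\begin{lemma}\label{lem:descent}
Let $(\uu,\vv)$ be an LP and $d=p^ad'\in Z(\uu)$, where $p$ is prime, $a\geq1$ and
$p\nmid d'$. Then $d'>1$. If $p^2>n$, then $d'\in Z(\uu)$.
\end{lemma}
\begin{proof}
Write a character of order $d$ as $\chi=\chi_p\chi'$, where $\chi_p$ has order $p^a$
and $\chi'$ has order $d'$. Since $\Phi_{p^a}(1)=p$, (F2) gives a ring homomorphism
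$\Z[\zeta_d]\to\Z[\zeta_{d'}]/(p)$ with $\zeta_{p^a}\mapsto1$ and
$\zeta_{d'}\mapsto\zeta_{d'}$. It sends $\chi(A)=0$ to the class of $\chi'(A)$. Hence
$\chi'(A)/p$ is an algebraic integer. If $d'=1$, this says that $p\mid n$, which is
false. So $d'>1$, and Theorem~\ref{thm:PSD} gives $\MM(\chi'(A)/p)\leq n/p^2$. If
$p^2>n$, then $\chi'(A)=0$ by (F4).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:criterion}]
By symmetry and Lemma~\ref{lem:dim}, it suffices to show that $Z(\uu)=\emptyset$.
Otherwise, let $d$ be the least element of $Z(\uu)$. By Lemma~\ref{lem:descent}, $d$
has at least two distinct prime factors, and each of its prime factors divides
$\ell_0$. This contradicts (i).

Assume (ii). Then $-r^j\equiv1$ modulo each prime factor of $d$, so
$(-r^j)^d\equiv1\pmod d$. As $d$ is odd, $r^{jd}\equiv-1\pmod d$. By (F1), complex
conjugation fixes each prime ideal $\mathfrak r$ of $\Z[\zeta_d]$ above $r$. For
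$\chi$ of order $d$, Theorem~\ref{thm:PSD} gives $\chi(B)\overline{\chi(B)}=n$. So
$n$ has even valuation at $\mathfrak r$. Since $r$ is unramified, its exponent in
$n$ is even, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:almostall}]
We first record a count. If $r$ is an odd prime and $r\nmid m$, then $r$ divides
$mP+1$ exactly once for $r-1$ of the $r(r-1)$ reduced classes $P$ mod $r^2$. Let $S$
be a fixed finite set of such primes $r$. By the Chinese remainder theorem, the
primes $P$ for which no $r\in S$ divides $mP+1$ exactly once have relative density
\begin{equation}\label{eqn:miss}
\prod_{r\in S}\Big(1-\frac1r\Big).
\end{equation}

(i) The case $k=1$ is covered by condition (i) of Theorem~\ref{thm:criterion}, so let
$k\geq2$. Fix $J\geq1$ and a finite set $\RR$ of odd primes, and put
$y=x^{1/\log\log x}$. Consider the integers
\[
\ell=mP,\qquad m=p_1\cdots p_{k-1},\qquad \sqrt x<P\leq x/m,
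\]
where $P$ is prime and the $p_i\leq y$ are distinct odd primes outside $\RR$. Here
$m=x^{o(1)}$. So, uniformly in $m$, there are $(1+o(1))x/(m\log x)$ choices of $P$,
and they are equidistributed among the reduced classes mod $\prod_{r\in\RR}r^2$.
Since $\sum_{p\leq y}1/p\sim\log\log x$, the number of these $\ell$ is given
by~(\ref{eqn:Landau}). They therefore account for a proportion $1-o(1)$ of the
lengths under consideration.

For these lengths $P^2>n$, so $\ell_0\mid m$. Let $S=\bigcap_iS(p_i)$. The number
$h=\prod_ih_{p_i}$ is odd, so every $r\in S$ satisfies $r^h\equiv-1\pmod m$. Thus
condition (ii) of Theorem~\ref{thm:criterion} holds as soon as some $r\in S$ divides
$\ell+1$ exactly once. For given $m$, it fails for a proportion of the primes $P$
that is at most~(\ref{eqn:miss}) plus $o(1)$.

It remains to average~(\ref{eqn:miss}) over $m$ with weight $1/m$. Tuples with a
repeated prime have relative weight $o(1)$, so we may choose the $p_i$ independently
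with weights $1/p_i$. We apply Lemma~\ref{lem:Chebotarev}. In the limit, the
probability that $j(p_i)>J$ for some $i$ is at most $(k-1)2^{-J}$. Given values
$j(p_i)\leq J$, the events $r\in S$ are independent in the limit, and each has
probability at least $2^{-J(k-1)}$. The upper limit of the proportion of failures is
therefore at most
\[
(k-1)2^{-J}+\prod_{r\in\RR}\Big(1-\frac{2^{-J(k-1)}}{r}\Big).
\]
This can be made arbitrarily small by choosing first $J$ and then $\RR$, because the
sum of the reciprocals of the primes diverges.

(ii) If $P>m$, then $\ell_0\mid m$. Apply~(\ref{eqn:miss}) to finite sets $S$ of odd
primes $r\equiv-1\pmod m$. The sum of $1/r$ over all such primes diverges, so the
exceptional $P$ have relative density $0$.

(iii) Take $\RR=\{3\}$, and let $\mathcal Q$ be the set of primes $3<p\leq x^{1/10}$
with $3\in S(p)$. Since $\sum_{j\geq1}4^{-j}=1/3$, Lemma~\ref{lem:Chebotarev} gives
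\[
\prod_{p\in\mathcal Q}\Big(1+\frac1p\Big)\geq(\log x)^{1/3-o(1)}.
\]
The left side is the sum of $1/m$ over the squarefree products $m$ of primes in
$\mathcal Q$. With these weights, the mean of $\log m$ is
$\sum_{p\in\mathcal Q}(\log p)/(p+1)\leq\frac1{10}\log x+O(1)$. So for large $x$, the
$m\leq x^{1/3}$ carry at least half of the weight. For each of them there are
$\gg x/(m\log x)$ primes $P\in(\sqrt x,x/m]$ with $mP\equiv2\pmod9$. The resulting
lengths $\ell=mP$ are distinct, and they satisfy condition (ii) of
Theorem~\ref{thm:criterion} with $r=3$. Summing over $m$ gives the bound.
\end{proof}

We now turn to Theorem~\ref{thm:density}. Let $p$ be a prime dividing $\ell$ exactly
once. The group
\[
U_p=\{a\in\Z_\ell^\times:a\equiv1\pmod{\ell/p}\}
\]
is cyclic of order $p-1$. For $f\mid p-1$, let $T(p,f)$ be its subgroup of order $f$.
We call $f$ \emph{admissible for $p$} if $f>1$, $(f,2\ell)=1$, and there is a
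factorization $n=n_0n_1$ such that
\begin{equation*}
16^{n_0^2}<p\qquad\text{and}\qquad
T(p,f)\subseteq\langle r\rangle\ \text{ for every prime } r\mid n_1.
\end{equation*}
Here $\langle r\rangle$ is the subgroup of $\Z_\ell^\times$ generated by $r$. We
identify $a\in\Z_\ell^\times$ with $\sigma_a$. The next lemma adapts the argument
behind McFarland's multiplier theorem (see~\cite{LMS}) to a single character value.

\begin{lemma}\label{lem:multiplier}
Let $f$ be admissible for $p$, and let $\alpha\in\Z[\zeta_\ell]$ satisfy
$|\alpha|^2=n$. Then $\zeta_p^h\alpha$ is fixed by $T(p,f)$ for some integer $h$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_g$ generate $T(p,f)$. By (F1), $\sigma$ fixes every prime ideal
dividing $n_1$. At such an ideal, $\sigma(\alpha)\overline\alpha$ has the same
valuation as $\alpha\overline\alpha=n$. So
$\gamma=\sigma(\alpha)\overline\alpha/n_1$ is an algebraic integer, and
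$|\gamma|^2=n_0^2$. By Lemma~\ref{lem:small},
\[
\frac{\sigma(\alpha)}{\alpha}=\frac{\gamma}{n_0}=\zeta_p^j\omega
\]
for some integer $j$ and some $\omega\in\Q(\zeta_{\ell/p})$. Multiply together the
images of this equation under $1,\sigma,\dots,\sigma^{f-1}$. Since $\sigma$ fixes
$\omega$ and $1+g+\dots+g^{f-1}\equiv0\pmod p$, we obtain $\omega^f=1$. Then
$\omega=1$ by (F3). Finally, choose $h$ with $h(g-1)+j\equiv0\pmod p$.
\end{proof}

The following theorem applies to individual lengths. In its main case, a vanishing
Fourier coefficient leads to an algebraic integer $\alpha_0$ with
$\MM(\alpha_0)=1/2$, which (F4) forbids.

\begin{theorem}\label{thm:obstruction}
Let $\ell=ML$, where $L>1$ is squarefree and $(M,L)=1$. For each prime $p\mid L$, let
$f_p$ be admissible for $p$, and put
\[
E=\prod_{p\mid L}\frac{p-1}{f_p},\qquad s=\sum_{p\mid L}\frac1p.
\]
Suppose that one of the following holds.
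\begin{itemize}
\item[(a)] The number $L$ is prime and $f_L>2\sqrt n$.
\item[(b)] We have $18E^3M^2s<1$.
\end{itemize}
Then for every LP $(\uu,\vv)$ of length $\ell$, no element of $Z(\uu)$ is divisible
by $L$. Consequently, $\Delta(\ell)<\ell s$.
\end{theorem}
\begin{proof}
At most $\ell s$ characters have order not divisible by $L$, and the trivial
character is among them. So the last claim follows from the first and
Lemma~\ref{lem:dim}.

Suppose that $d'L\in Z(\uu)$, where $d'\mid M$. Identify $\Z_\ell$ with
$\Z_M\times\Z_L$, and let $\psi$ be a character of $\Z_M$ of order $d'$. Identify
$U=\Z_L^\times$ with $\prod_{p\mid L}U_p$, the Galois group of $\Q(\zeta_\ell)$ over
$\Q(\zeta_M)$. The subgroup $T=\prod_{p\mid L}T(p,f_p)$ has index $E$ in $U$. For
$g\colon\Z_L\to\Q(\zeta_M)$, put $\hat g(a)=\sum_yg(y)\zeta_L^{ay}$. Then
$\hat g(a)=\sigma_a(\hat g(1))$ for $a\in U$. Parseval's identity and its average
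over all conjugates read
\begin{equation}\label{eqn:Parseval}
\sum_{a\in\Z_L}|\hat g(a)|^2=L\sum_{y\in\Z_L}|g(y)|^2,\qquad
\sum_{a\in\Z_L}\MM(\hat g(a))=L\sum_{y\in\Z_L}\MM(g(y)).
\end{equation}
Define
\[
\beta(y)=\sum_{w\,:\,(w,y)\in B}\psi(w)\in\Z[\zeta_M],\qquad \alpha=\hat\beta(1).
\]
Every conjugate of $\beta(y)$ has absolute value at most $M$. The number
$\hat\beta(a)$ equals $\chi(B)$ for the character $\chi(w,y)=\psi(w)\zeta_L^{ay}$.
For $a=1$ this character has order $d'L$, so $|\alpha|^2=n$ by
Theorem~\ref{thm:PSD}.

Apply Lemma~\ref{lem:multiplier} to each $p\mid L$. As $U_p$ fixes $\zeta_{L/p}$, we
find that $\zeta_L^h\alpha$ is fixed by $T$ for some $h$. Shifting $\vv$ by $(0,h)$
preserves the LP property and multiplies $\alpha$ by $\zeta_L^h$. We may therefore
assume that $T$ fixes $\alpha$.

\medskip\noindent\emph{Case} (a).
Here $L^2>4n>2ML$, so $L>2M$ and $M^2<n$. By Lemma~\ref{lem:descent},
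$d'\in Z(\uu)$, and hence $|\hat\beta(0)|^2=n$. We have
$\alpha=\sum_{y\in U}(\beta(y)-\beta(0))\zeta_L^y$. By (F2), $\beta$ is constant on
the cosets of $T$ in $U$. Thus $(\hat\beta(0)-\beta(0))/f_L$ is an algebraic integer.
Its conjugates have absolute value at most $(\sqrt n+M)/f_L<1$, so it is $0$. Then
$n=|\beta(0)|^2\leq M^2$, a contradiction.

\medskip\noindent\emph{Case} (b).
At most $Ls$ elements of $\Z_L$ lie outside $U$. Since $s<1/2$, every divisor $L'$ of
$L$ satisfies $\phi(L')\geq L'/2$. Also, $n\leq ML$.

\smallskip\noindent\emph{Step 1: $\psi$ is nontrivial.}
Otherwise, consider the odd integers $g(y)=\sum_w\uu(w,y)$. We have $\hat g(a)=0$ for
$a\in U$, and $|\hat g(a)|^2\leq4n$ for all $a$. By~(\ref{eqn:Parseval}),
$L^2\leq4nLs\leq4ML^2s$, contrary to (b). So $\psi$ is nontrivial, and
Theorem~\ref{thm:PSD} gives
\begin{equation}\label{eqn:allbound}
\MM(\hat\beta(a))\leq n\quad\text{for all } a\in\Z_L.
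\end{equation}

\smallskip\noindent\emph{Step 2: splitting $\alpha$.}
Let $\pi_p$ and $\pi_U$ be the operators on $\Q(\zeta_\ell)$ that average over $U_p$
and over $U$. Put
\[
\alpha_1=\prod_{p\mid L}(1-\pi_p)\,\alpha,\qquad\alpha_0=\alpha-\alpha_1.
\]
The $\pi_p$ are commuting idempotents. They are self-adjoint for the $U$-invariant
Hermitian form $\pi_U(\gamma\overline{\gamma'})$, and they are orthogonal projections
for the positive definite quadratic form $\MM$. Hence
\begin{equation}\label{eqn:orth}
n=\pi_U(|\alpha_1|^2)+\pi_U(|\alpha_0|^2)\qquad\text{and}\qquad
\MM(\alpha_0)\leq\sum_{p\mid L}\MM(\pi_p\alpha).
\end{equation}

Fix $p\mid L$ and let $L'=L/p$. Each $L$th root of unity is uniquely of the form
$\zeta_p^i\zeta_{L'}^j$. Moreover, $\pi_p(\zeta_p^i)$ equals $1$ if $p\mid i$ and
$-1/(p-1)$ otherwise. So $\pi_p\alpha=\sum_{j\in\Z_{L'}}b(j)\zeta_{L'}^j$, where
$b(j)\in\Q(\zeta_M)$ and all conjugates of $b(j)$ have absolute value at most $2M$.
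Applying~(\ref{eqn:Parseval}) on $\Z_{L'}$ gives
$\phi(L')\MM(\pi_p\alpha)\leq4M^2L'^2$. Thus $\MM(\pi_p\alpha)\leq8M^2L/p$, and
\begin{equation}\label{eqn:alpha0}
\MM(\alpha_0)\leq8M^2Ls.
\end{equation}

\smallskip\noindent\emph{Step 3: $\alpha_1$ and $\alpha_0$ are algebraic integers.}
By (F2), there is a unique $W\colon U\to\Q(\zeta_M)$ with
$\alpha_1=\sum_{y\in U}W(y)\zeta_L^y$. Extend $W$ by zero to $\Z_L$. On elements fixed
by $T$, the operator $\pi_p$ is an average of $(p-1)/f_p$ automorphisms. So
$E\alpha_1$ is an algebraic integer, and $EW(y)\in\Z[\zeta_M]$ for all $y$. As $T$
fixes $\alpha_1$, the function $W$ is constant on the cosets of $T$ in $U$.

Since $\pi_p\alpha_1=0$, the sum of $W$ over each coset of $U_p$ is zero. If
$p\mid a$, then $y\mapsto\zeta_L^{ay}$ is constant on these cosets. Hence
$\hat W(a)=0$ for $a\notin U$, while $\hat W(a)=\sigma_a(\alpha_1)$ for $a\in U$. Now
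(\ref{eqn:Parseval}), (\ref{eqn:allbound}) and (\ref{eqn:alpha0}) give
\begin{equation}\label{eqn:close}
\sum_{y\in\Z_L}\MM(\beta(y)-W(y))
=\frac1L\Big(\phi(L)\MM(\alpha_0)+\sum_{a\notin U}\MM(\hat\beta(a))\Big)
\leq9M^2Ls.
\end{equation}

Suppose that some value of $W$ is not in $\Z[\zeta_M]$. Then $E(\beta(y)-W(y))$ is a
nonzero algebraic integer for all $y$ in some coset of $T$. This coset has
$\phi(L)/E\geq L/(2E)$ elements. By (F4), the left side of~(\ref{eqn:close}) is at
least $L/(2E^3)$, contrary to (b). So $W$ takes values in $\Z[\zeta_M]$, and both
$\alpha_1$ and $\alpha_0$ are algebraic integers.

\smallskip\noindent\emph{Step 4: $\MM(\alpha_0)=1/2$.}
Let $\tau$ be the sum of $|W(y)|^2$ over a set of representatives of $U/T$. This is an
algebraic integer. By~(\ref{eqn:Parseval}),
\[
\pi_U(|\alpha_1|^2)=\frac{L}{\phi(L)}\sum_{y\in U}|W(y)|^2=\frac{L\tau}{E}.
\]
Substituting this and $2n=ML+1$ into~(\ref{eqn:orth}) yields
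\[
2\tau-EM=\frac EL\big(1-2\pi_U(|\alpha_0|^2)\big).
\]
The conjugates of $\pi_U(|\alpha_0|^2)$ are nonnegative, and their mean is
$\MM(\alpha_0)$. By~(\ref{eqn:alpha0}) and $1/L\leq s$, the conjugates of the
algebraic integer $2\tau-EM$ have mean absolute value at most
\[
\frac EL(1+16M^2Ls)\leq17EM^2s<1.
\]
By (F4), $2\tau-EM=0$. Therefore $\pi_U(|\alpha_0|^2)=1/2$ and $\MM(\alpha_0)=1/2$.
This contradicts Step~3 and (F4).
\end{proof}

To apply Theorem~\ref{thm:obstruction}, we need large admissible numbers for most
lengths. No condition is placed on the primes dividing $n_0$, so we avoid having to
prove that a fixed small prime usually has nearly maximal order mod $p$.

\begin{lemma}\label{lem:orders}
Fix $0<\theta<\eps<1/3$, and let $\PP$ be the set of primes in
$(x^\eps,x^{2/3-\eps}]$. For all but $o(x)$ odd $\ell\leq x$, every prime factor
$p\in\PP$ of $\ell$ divides $\ell$ exactly once and has an admissible $f_p$ with
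$(p-1)/f_p\leq x^\theta$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. It suffices to discard $O(\delta x)$ values of $\ell$ for large $x$,
with an absolute implied constant. We use repeatedly that
$\sum_{p\in\PP}1/p=O_\eps(1)$. Let $\eta\in(0,\eps/4)$, to be chosen in Step~1. For
$p\in\PP$, write $p-1=e_pf_p$, where the prime factors of $e_p$ are at most $x^\eta$
and those of $f_p$ exceed $x^\eta$. Note that $f_p$ has at most $1/\eta$ prime
factors.

\smallskip\noindent\emph{Step 1: $e_p$ is small.}
With $q$ running over primes,
\[
\sum_{p\in\PP}\frac{\log e_p}{p}
=\sum_{q\leq x^\eta}\ \sum_{a\geq1}\ \log q
\sum_{\substack{p\in\PP\\ q^a\mid p-1}}\frac1p.
\]
If $q^a\leq x^{\eps/2}$, the innermost sum is $O_\eps(q^{-a})$ by the
Brun--Titchmarsh inequality and partial summation. These terms contribute
$O_\eps(\eta\log x)$. For larger $q^a$ the innermost sum is trivially
$O(q^{-a}\log x)$, and these terms contribute $O(x^{\eta-\eps/2}\log x)=o(1)$. Hence
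the sum of $1/p$ over the $p\in\PP$ with $e_p>x^\theta$ is $O_\eps(\eta/\theta)$.
Choose $\eta$ so that this sum is at most $\delta$ for large $x$, and discard the
multiples of these primes. The other $p\in\PP$ have $f_p>1$, since $\theta<\eps$.

\smallskip\noindent\emph{Step 2: reduction to power residues.}
Discard $\ell$ if $t^2\mid\ell\phi(\ell)$ for some prime $t>x^\eta$. Such an $\ell$ is
divisible by $t^2$, or by a prime congruent to $1$ mod $t^2$, or by two distinct
primes each congruent to $0$ or $1$ mod $t$. For each $t$ there are
$O(xt^{-2}\log^2x)$ such $\ell$, so the total is $o(x)$.

Let $\ell$ be a remaining length and $p\in\PP$ a prime factor of it. Then
$p^2\nmid\ell$. Every prime $t\mid f_p$ divides $\phi(\ell)$ exactly once and does not
divide $2\ell$. So $f_p$ is squarefree and coprime to $2\ell$, and $T(p,f_p)$ is the
product of the Sylow $t$-subgroups of $\Z_\ell^\times$ for $t\mid f_p$.

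For a prime $t\mid f_p$, let $H_{p,t}$ be the group of $t$th powers in $\Z_p^\times$.
If a prime $r\mid n$ is not in $H_{p,t}$ mod $p$, then $t$ divides its order mod $p$,
and hence its order mod $\ell$. It follows that
\begin{equation}\label{eqn:reduction}
T(p,f_p)\subseteq\langle r\rangle\quad
\text{if } r\notin H_{p,t}\text{ for every prime } t\mid f_p.
\end{equation}
Put $h=\lceil4/\eta\rceil$ and $\kappa=\min\{\delta,\eta/(4h)\}$. We treat the ranges
$r\leq x^\kappa$ and $r>x^\kappa$ separately.

\smallskip\noindent\emph{Step 3: primes $r\leq x^\kappa$.}
We count multiplicative relations, in the manner of Erd\H{o}s and Murty~\cite{EM}.
Call $p\in\PP$ exceptional if some $H_{p,t}$ contains $h$ distinct primes
$r_1,\dots,r_h\leq x^\kappa$. Let $p\in(X,2X]$ be exceptional. Put $V=2Xx^{-\eta}$ and
$D=\lfloor V^{1/h}\rfloor$, so that $1\leq|H_{p,t}|\leq V<(D+1)^h$. Two of the products
$\prod_ir_i^{a_i}$ with $0\leq a_i\leq D$ are then congruent mod $p$. So $p$ divides
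the numerator of $\prod_ir_i^{b_i}-1$ for some nonzero integer vector $(b_i)$ with
$|b_i|\leq D$.

This numerator is nonzero and has absolute value at most $x^{\kappa hD}$. It therefore
has at most $\kappa hD/\eps$ prime factors in $\PP$. Summing over the $r_i$ and $b_i$,
and using $V\leq x$, we see that the number of exceptional primes in $(X,2X]$ is
\[
\ll_{\eps,h}x^{\kappa h}(2D+1)^hD\ll_h x^{\kappa h}V^{1+1/h}\ll Xx^{-\eta/2}.
\]
So the sum of $1/p$ over the exceptional primes is $o(1)$, and we discard their
multiples.

For any other $p\in\PP$, at most $h/\eta$ primes $r\leq x^\kappa$ lie in some
$H_{p,t}$. For each of them $pr\leq x$, so at most $2x/(pr)$ values $\ell\leq x$ have
$p\mid\ell$ and $r\mid\ell+1$. Summing over $p$ and over those $r$ that exceed a
constant $R$ gives $O_\eps(hx/(\eta R))$. Choose $R$ so that this is at most
$\delta x$, and discard these $\ell$.

\smallskip\noindent\emph{Step 4: primes $r>x^\kappa$.}
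Discard $\ell$ if $\ell\leq x^{1-\kappa}$ or if $\ell+1$ has a prime factor above
$x^{1-2\kappa}$. This removes $O(\kappa x)$ values. Suppose that a remaining $\ell$ has
a prime factor $p\in\PP$, and that a prime $r>x^\kappa$ divides $\ell+1$ and lies in
$H=H_{p,t}$. The cofactor $(\ell+1)/r$ exceeds $x^\kappa$. It also lies in $H$, because
$\ell+1\equiv1\pmod p$. So $\ell+1=ab$ with $x^\kappa<a\leq b$ and $a,b\in H$. For one
of $O(\log x)$ numbers $Y=2^ix^\kappa\leq x$ with $i\geq0$, we then have
\begin{equation}\label{eqn:box}
a\in H,\qquad Y<a\leq2Y,\qquad a\leq b\leq2x/Y,\qquad ab\equiv1\pmod p.
\end{equation}
We claim that~(\ref{eqn:box}) has at most $x^{1-c_1}/p$ solutions for large $x$, where
$c_1>0$ depends only on $\eps,\eta,\kappa$.

First let $2x/Y<p$. Then $a,b<p$. By Lemma~\ref{lem:Weil} and $p\leq x^{2/3-\eps}$, the
number of solutions is
\[
\ll\frac{x}{tp}+\sqrt p\,\log^2x\ll\frac{x^{1-\eta}+x^{1-\eps}}{p}.
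\]

Now let $2x/Y\geq p$. Each $a$ allows at most $4x/(Yp)$ values of $b$. Let $\nu$ be the
number of positive integers $a\leq2Y$ that lie in $H$ mod $p$, and let
$g=\lceil1/\kappa\rceil$. A product of $g$ such integers lies in $H$ and is at most
$(2Y)^g$. As $(2Y)^g\geq p$, there are at most $2(2Y)^g/t$ possible products. By the
divisor bound, each arises in at most $x^{o(1)}$ ways. Hence
$\nu^g\leq x^{o(1)}(2Y)^g/t$, so $\nu\leq Yx^{-\eta/g+o(1)}$. There are then at most
$x^{1-\eta/g+o(1)}/p$ solutions, which proves the claim.

Summing over $Y$, $t$ and $p$ gives $o(x)$ values of $\ell$, which we discard.

\smallskip\noindent\emph{Step 5: the factor $n_0$.}
Let $n_0$ be the largest divisor of $n$ with no prime factor above $R$, and let
$n_1=n/n_0$. The sum of $\log n_0$ over all odd $\ell\leq x$ is at most
$x\sum_{r\leq R}(\log r)/(r-1)$. So there is a constant $C$ such that $n_0\leq C$ for
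all but $\delta x$ values of $\ell$. For large $x$, the remaining lengths satisfy
$16^{n_0^2}<x^\eps<p$. By Steps~3 and~4 and~(\ref{eqn:reduction}), they also satisfy
$T(p,f_p)\subseteq\langle r\rangle$ for every prime $r\mid n_1$. Thus $f_p$ is
admissible.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:density}]
(i) Take $\eps$ from Lemma~\ref{lem:gap}, applied with $\delta/2$. Decrease it so that
$\eps<1/3$ and so that, for large $x$, at most $\delta x/4$ integers up to $x$ have a
prime factor in $(x^{2/3-\eps},x^{2/3}]$. Apply Lemma~\ref{lem:orders} with
$\theta=\eps^2/7$.

For large $x$, all but at most $\delta x$ of the $\ell\in\mathcal S$ with $\ell\leq x$
now have the following properties. They factor as $\ell=ML$ as in Lemma~\ref{lem:gap},
all prime factors of $L$ lie in $\PP$, and the conclusion of Lemma~\ref{lem:orders}
holds. Then $L$ is squarefree and coprime to $M$, and it has at most $1/\eps$ prime
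factors. In the notation of Theorem~\ref{thm:obstruction},
\[
E\leq x^{\eps/7}\leq z^{1/7},\qquad M^2\leq z^{1/2},\qquad s\leq\frac1{\eps z}.
\]
So $18E^3M^2s\leq18\eps^{-1}z^{-1/14}<1$ for large $x$. Case (b) of that theorem gives
\[
\Delta(\ell)<\frac{\ell}{\eps x^\eps}\leq\ell^{1-\eps/2}.
\]

(ii) Fix a small $\eps>0$. Apart from $O(\eps x)$ values of $\ell$, the prime factor
$P>\sqrt\ell$ lies in $(x^{1/2+\eps},x^{2/3-\eps}]$. Apply Lemma~\ref{lem:orders} with
$\theta=\eps/2$. With $o(x)$ further exceptions, $P$ has an admissible
\[
f_P\geq(P-1)x^{-\eps/2}>2\sqrt n.
\]
Case (a) of Theorem~\ref{thm:obstruction}, with $L=P$, gives
$\Delta(\ell)<\ell/P<\sqrt\ell$. Since $\eps$ is arbitrary, the number of exceptions is
$o(x)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have proved the conjecture of~\cite{KB} for almost all lengths with any fixed number
of distinct prime factors, and in asymptotic form for more than $59\%$ of all odd
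lengths. The full conjecture remains open. Below $200$, Theorem~\ref{thm:criterion}
applies to every odd length other than $75$, $105$, $135$, $147$, $165$, $175$ and
$195$. Among the lengths covered, only $189$ needs condition (ii), which holds because
$n=95$ and $5^3\equiv-1\pmod{21}$.

The gap in the earlier treatment of $\ell=pq^2$ concerns the characters of order $pq$.
For $\ell=45$, choose $A$ with exactly $1+[3\mid c]+[5\mid c]$ elements in each class
$c$ mod $15$, where a bracket is $1$ if its condition holds and $0$ otherwise. Then
$|A|=23$, and $\chi(A)=0$ for $\chi$ of order $15$. Sets of this type are enumerated
in~\cite[Section~7]{Chen}. By Lemma~\ref{lem:dim}, the orbitope has dimension neither
$44$ nor $20=44-\phi(45)$, contrary to~\cite[Corollary~3.22]{KB}. By
Corollary~\ref{cor:families}, this $A$ does not come from an LP, so it does not refute
the main theorem of~\cite{KB}.

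For $\ell=147$, the gap cannot be closed by using only the characters of order dividing
$21$. Define $a,b\colon\Z_3\times\Z_7\to\{0,\dots,7\}$ as follows, where each triple
lists the values for $y=0$, for $y$ a nonzero square, and for $y$ a nonsquare:
\[
\begin{array}{c|cc}
 & w=0 & w\neq0\\\hline
a(w,y) & (2,4,2) & (3,5,3)\\
b(w,y) & (1,3,6) & (5,4,2)
\end{array}
\]
Both functions have sum $n=74$. For $\chi$ of order $3$, $7$ and $21$, the pair
$(|\chi(a)|^2,|\chi(b)|^2)$ equals $(49,25)$, $(72,2)$ and $(0,74)$, respectively. This
agrees with Theorem~\ref{thm:PSD}. An LP of length $147$ whose sets $A,B$ have these
counts in the classes mod $21$ would disprove the conjecture. We do not know whether
one exists.

The exponent $2/3$ in Theorem~\ref{thm:density} comes from the error term in
Lemma~\ref{lem:Weil}. The algebraic part of the proof has no such restriction. An
extension of Lemma~\ref{lem:orders} to primes up to $x^{1-\eps}$ would therefore give
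$\Delta(\ell)=o(\ell)$ for almost all odd $\ell$.

\begin{thebibliography}{99}

\bibitem{Arasu} K.~T. Arasu, D.~A. Bulutoglu and J.~R. Hollon, Legendre $G$-array pairs
and the theoretical unification of several $G$-array families, \emph{J. Combin. Des.}
28 (2020), 814--841.

\bibitem{Cassels} J.~W.~S. Cassels, On a conjecture of R.~M. Robinson about sums of
roots of unity, \emph{J. Reine Angew. Math.} 238 (1969), 112--131.

\bibitem{Chen} Z.~Chen, On nonsingularity of circulant matrices, arXiv:1810.09893.

\bibitem{DS} T.~Do Duc and B.~Schmidt, Unique differences in symmetric subsets of
$\mathbb F_p$, arXiv:1902.05195.

\bibitem{EM} P.~Erd\H{o}s and M.~R. Murty, On the order of $a$ (mod $p$), \emph{CRM
Proc. Lecture Notes} 19 (1999), 87--97.

\bibitem{FGS} R.~J. Fletcher, M.~Gysin and J.~Seberry, Application of the discrete
Fourier transform to the search for generalised Legendre pairs and Hadamard matrices,
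\emph{Australas. J. Combin.} 23 (2001), 75--86.

\bibitem{Hasse} H.~Hasse, \"Uber die Dichte der Primzahlen $p$, f\"ur die eine
vorgegebene ganzrationale Zahl $a\neq0$ von gerader bzw.\ ungerader Ordnung mod.\ $p$
ist, \emph{Math. Ann.} 166 (1966), 19--23.

\bibitem{Ingleton} A.~W. Ingleton, The rank of circulant matrices, \emph{J. London
Math. Soc.} 31 (1956), 445--460.

\bibitem{KB} K.~N. Kilpatrick and D.~A. Bulutoglu, The dimension of an orbitope based
on a solution to the Legendre pair problem, arXiv:2301.01839.

\bibitem{KK} I.~Kotsireas and C.~Koutschan, Legendre pairs of lengths
$\ell\equiv0\pmod3$, \emph{J. Combin. Des.} 29 (2021), 870--887.

\bibitem{LamLeung} T.~Y. Lam and K.~H. Leung, On vanishing sums of roots of unity,
\emph{J. Algebra} 224 (2000), 91--109.

\bibitem{LMS} K.~H. Leung, S.~L. Ma and B.~Schmidt, A multiplier theorem, \emph{J.
Combin. Theory Ser. A} 124 (2014), 228--243.

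\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, \emph{Multiplicative Number Theory I:
Classical Theory}, Cambridge University Press, 2007.

\bibitem{Ramos} A.~F. Ramos, D.~B. Hulak and R.~J.~G.~B. de Queiroz, Multiplier
obstructions for Legendre pairs of length 333, arXiv:2607.20765.

\bibitem{Schmidt} B.~Schmidt, Cyclotomic integers and finite geometry, \emph{J. Amer.
Math. Soc.} 12 (1999), 929--952.

\bibitem{Straus} E.~G. Straus, Differences of residues (mod $p$), \emph{J. Number
Theory} 8 (1976), 40--42.

\bibitem{Tenenbaum} G.~Tenenbaum, Crible d'\'Eratosth\`ene et mod\`ele de Kubilius, in
\emph{Number Theory in Progress}, Vol.~2, de Gruyter, 1999, 1099--1129.

\bibitem{Turyn} R.~J. Turyn, Character sums and difference sets, \emph{Pacific J.
Math.} 15 (1965), 319--346.

\bibitem{Washington} L.~C. Washington, \emph{Introduction to Cyclotomic Fields}, 2nd
ed., Springer, 1997.

\bibitem{Weil} A.~Weil, On some exponential sums, \emph{Proc. Nat. Acad. Sci. U.S.A.}
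34 (1948), 204--207.

\end{thebibliography}
\end{document}
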